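# Towards Necessary and Sufficient Conditions for Label-Free Generalization in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liu (2021) showed that a bound on the sup-norm covering number of the factor class yields generalization bounds for structured prediction that do not depend on the number of labels. We ask whether this capacity condition is necessary, and answer the question for each convex symmetric feature set. Define the *effective label count* as the largest number of outputs that can each win by a given margin at one input. For every norm constraint, its logarithm gives the optimal label-free uniform margin bound. For $\ell_p$ constraints with $1<p<\infty$, it is in turn equivalent to the metric entropy of the factor class. Both statements hold up to constants and an additive logarithm of the margin. The capacity condition is therefore necessary, and the covering number is itself a count of labels. For Lipschitz losses and entropy $\epsilon^{-\alpha}$, we improve the known rate $n^{-2/(2+\alpha)}$. Under an $\ell_2$ constraint, the optimal rates are $1/n$, $\sqrt{\log n}/n$ and $n^{-1/\alpha}$ for $\alpha<1$, $\alpha=1$ and $\alpha>1$.

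## 1 Introduction

A structured predictor chooses a sequence, a tree or another composite output by maximizing a score that is a sum over the factors of a graph. Even one factor may have a huge number $d$ of labels, so the dependence on $d$ is a main concern of the theory.

The factor graph bounds of Cortes et al. [7] grow like $\sqrt d$. Mustafa et al. [12] and Li and Liu [11] made the dependence logarithmic. It has been removed in two ways. The stability approach [12] treats particular algorithms. The capacity approach [11] treats all scoring functions at once, assuming that the class of factor scores has small sup-norm covering numbers.

Some assumption is needed for the second approach. Empirical risk minimizers can suffer from many labels [8, 9], and uniform convergence of convex losses can require a sample as large as the dimension [10, 6]. These lower bounds concern particular geometries, such as a full ball of features. The minimax bound of [4] concerns binary variables. Sharp general bounds [1] take the fat-shattering dimension of the loss class as input, and so leave open which property of the *factor* class matters. Three questions remain.

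(1.) Given the weights and the admissible features, which quantity determines the best margin bound that holds for all label sets?

(2.) Sup-norm covering is far stronger than binary classification needs. A Hilbert ball acting on all unit features has no finite cover at small scales, yet it generalizes. Is the capacity condition of [11] only a device of the proof, or is it necessary?

(3.) When the condition holds, what is the optimal rate for Lipschitz losses?

We answer (1) with the effective label count. We answer (2) by a geometric theorem comparing this count with the covering number. For (3), we prove an upper bound polynomially faster than that of [11], and use the first two answers to match it class by class.

Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2 Preliminaries

**Weights and features.** Let $\mathcal W$ be the closed unit ball of a real Banach space $X$. The main case is $X=\ell_p^N$ with $N\le\infty$; other radii can be absorbed into the features. Factor features lie in a bounded, convex, symmetric, weak\*-closed set $\mathcal Z\subset X^*$. Put
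$$b=\sup_{z\in\mathcal Z}\|z\|_*>0,\qquad \|w\|_{\mathcal Z}=\sup_{z\in\mathcal Z}|\langle w,z\rangle|.$$

**Factor graphs and margin.** A *task with $s$ factors* consists of a distribution $P$ on examples $(x,y)$ and, for each $x$, a factor graph with at most $s$ factors and features $\Psi_h(x,y_h)\in\mathcal Z$. The label sets are finite but arbitrarily large, and each input has at least two outputs. With $\Psi(x,y)=\sum_h\Psi_h(x,y_h)$, the score and the margin are
$$f_w(x,y)=\langle w,\Psi(x,y)\rangle,\qquad \rho_w(x,y)=f_w(x,y)-\max_{y'\ne y}f_w(x,y').$$

**Learning.** Let $P_n$ be the empirical measure of $n$ independent examples. The probability $P(\rho_w\le0)$ bounds both the zero-one risk and the normalized Hamming risk. For a surrogate loss $\ell$, write $R(w)=P\ell(\rho_w)$ and $\hat R(w)=P_n\ell(\rho_w)$. A bound is *label-free* if it holds for every task with $s$ factors, simultaneously for all $w\in\mathcal W$. We make the usual measurability conventions.

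**Capacity.** The factor class is $\mathcal F_h=\{z\mapsto\langle w,z\rangle:w\in\mathcal W\}$. Let $\mathcal P(\epsilon)$ be the supremum of the sizes of subsets of $\mathcal W$ whose pairwise $\|\cdot\|_{\mathcal Z}$-distances exceed $\epsilon$. The covering number of [11] satisfies
$$\mathcal P(2\epsilon)\le\mathcal N(\epsilon,\mathcal F_h,\|\cdot\|_\infty)\le\mathcal P(\epsilon).$$
Up to constants, the *polynomial* and *logarithmic capacity conditions* of [11] are thus $\log\mathcal P(\epsilon)\le\gamma\epsilon^{-\alpha}$ and $\log\mathcal P(\epsilon)\le D\log_+^\alpha(\gamma/\epsilon)$.

These numbers do not change when a feature set is replaced by its closed absolutely convex hull. Our upper bounds therefore apply to any bounded feature set. The lower bounds use features from the hull.

## 3 Main Results

We first treat arbitrary norms, then relate the answer to capacity, and finally turn to surrogate losses.

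### 3.1 Effective Label Dependent Case

**Definition 1 (Effective label count)** *An $\epsilon$-system is a family of pairs $(w_i,z_i)\in\mathcal W\times\mathcal Z$ with*
$$\langle w_i,z_i-z_j\rangle\ge\epsilon\qquad\text{for all }i\ne j.$$
*The effective label count $\mathcal D(\epsilon)$ is the supremum of the sizes of $\epsilon$-systems.*

Here the $z_i$ are the features of the labels at a single input, and $w_i$ predicts label $i$ with margin $\epsilon$.

**Theorem 1** *The following hold for every pair $(\mathcal W,\mathcal Z)$.*

*1) Fix a task with $s$ factors, $\theta\in\mathbb R$, $\rho>0$ and $\kappa,\delta\in(0,1]$. With probability at least $1-\delta$, all $w\in\mathcal W$ satisfy*
$$P(\rho_w\le\theta)\le(1+\kappa)P_n(\rho_w<\theta+\rho)+\frac{C}{\kappa^2n}\left(\log\mathcal D\Big(\frac{\kappa\rho}{48s}\Big)+\log\frac2{\kappa\delta}\right),$$
*where $C$ is an absolute constant.*

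*2) Let $\theta\ge0$ and $\rho>0$ satisfy $\theta+\rho\le b/140$, and put $\epsilon=140\rho/s$. Let $k$ be an integer with*
$$1\le k\le\min\{n,\ \log_2\mathcal D(\epsilon)-3\log_2(89b/\epsilon)\}.$$
*Every connected factor graph with $s$ factors carries a task with $2^k+1$ labels per variable such that, with probability at least $1/2$, some $w\in\mathcal W$ has*
$$P_n(\rho_w<\theta+\rho)=0\qquad\text{and}\qquad P(\rho_w\le\theta-\rho)\ge\frac k{8n}.$$

**Remark 1 [Sketch of Theorem 1.]** The class behaves like a finite class of size $\mathcal D$, although $\mathcal D$ is defined at one input. The upper bound contains no $\log n$ and no other complexity term. When $\theta=0$, the predictor in part 2 is wrong at every variable of the inputs on which it errs. The lower bound therefore covers the Hamming risk too.

Like the theorems of [11], these results concern bounds that hold for all $w$. A particular algorithm may do better, as in [12].

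### 3.2 Capacity Dependent Case

**Assumption 1 (uniform convexity)** *There is an integer $r\ge2$ such that $\|v+v'\|\le2-\tau^r$ whenever $0<\tau\le1/2$ and $v,v'\in X$ are unit vectors with $\|v-v'\|>\tau$.*

By the inequalities of Clarkson and Hanner, this holds in $\ell_p^N$ for $1<p<\infty$, with $r$ depending only on $p$.

**Theorem 2** *1) For every pair $(\mathcal W,\mathcal Z)$, we have $\mathcal D(\epsilon)\le\mathcal P(\epsilon/2)$. If $\mathcal P(\epsilon)=\infty$, then $\mathcal D(\epsilon/8)=\infty$.*

*2) Under Assumption 1, there is a constant $C$, depending only on $r$, such that*
$$\log\mathcal P(C\epsilon)\le C\log\mathcal D(\epsilon)+C\log(2b/\epsilon)\qquad(0<\epsilon\le b).$$

Let $\mathrm{err}_n(\rho,s)$ be the infimum of the numbers $e$ with the following property. In every task with $s$ factors, with probability at least $3/4$, every $w$ whose training margins are all at least $\rho$ has $P(\rho_w\le0)\le e$. Substituting Theorem 2 into Theorem 1 with $\theta=0$ and $\kappa=1$ gives the answer to question (2).

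**Corollary 1** *Under Assumption 1, there is $C=C(r)$ such that, for all $n$, $s$ and $0<\rho\le b/140$,*
$$\frac1C\min\left\{1,\frac{\log\mathcal P(C\rho/s)-C\log(bs/\rho)}n\right\}\le\mathrm{err}_n(\rho,s)\le C\,\frac{1+\log\mathcal P(\rho/(Cs))}n.$$

**Remark 2 [Sketch of Theorem 2 and Corollary 1.]** For every norm, $\mathrm{err}_n(\rho,s)\to0$ for all $\rho>0$ if and only if all covering numbers of $\mathcal F_h$ are finite. For $1<p<\infty$, a bound $\mathrm{err}_n=\mathcal O((s/\rho)^\alpha/n)$ holds if and only if the polynomial capacity condition holds with the same $\alpha$. For $\alpha\ge1$, a bound $\mathcal O(\log^\alpha(bs/\rho)/n)$ is likewise equivalent to the logarithmic condition.

Theorem 2 is also a statement in convex geometry. By the Hahn–Banach theorem, $\mathcal D(\epsilon)$ is essentially the largest number of points of $\mathcal Z$ that are each $\epsilon$-far from the convex hull of *all the others*. Artstein, Milman, Szarek and Tomczak-Jaegermann [3] studied the weaker requirement of being far from the hull of the *preceding* points. They compared it with packing for ellipsoids, and in K-convex spaces with constants depending on $b/\epsilon$. Their final remarks introduce the unordered number and note that it degenerates on a segment. Indeed, a segment has $\mathcal D\le2$, so our additive logarithm cannot be removed. Theorem 2 shows that under Assumption 1 this is the only obstruction, however large $b/\epsilon$ is.

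**Remark 3 [The case $p=1$.]** Theorem 1 still applies, but part 2 of Theorem 2 would imply Pietsch's duality conjecture. Write $N(K,L)$ for the number of translates of $L$ needed to cover $K$. Given symmetric convex bodies $K,L$, let $T$ map the basis of $\ell_1$ to a dense sequence in $K$, and take $\mathcal Z=T^*L^\circ$. Then $\mathcal P(1)\ge N(K,L)$. The features of an $\epsilon$-system are $\epsilon$-separated, and $\mathcal Z$ contains a segment of length $2b$. Hence $\mathcal D(\epsilon)$ and $2b/\epsilon$ are both at most $N(L^\circ,\epsilon K^\circ/3)$. Part 2 with $\epsilon=1/C$ would give
$$\log N(K,L)\le2C\log N\big(L^\circ,K^\circ/(3C)\big).$$
The recent preprint [13] shows that no universal $C$ has this property. By that result, the covering number can overestimate the sample complexity for $p=1$ by an unbounded factor. None of our theorems uses [13].

**Application 1.** Let $\mathcal W$ and $\mathcal Z/b$ be the Euclidean unit ball of $\mathbb R^N$, as in Application 4 of [11]. Then $(b/\epsilon)^N\le\mathcal P(\epsilon)\le(3b/\epsilon)^N$ for $\epsilon\le b$. If $\rho\le b/140$ and both $N$ and $bs/\rho$ exceed an absolute constant, then
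$$\mathrm{err}_n(\rho,s)\asymp\min\{1,\ N\log(bs/\rho)/n\}.$$
The logarithm of the number of factors is thus necessary, already on chains.

### 3.3 Lipschitz Continuity Dependent Case

**Assumption 2** *The loss $\ell:\mathbb R\to[0,M]$ is $\mu$-Lipschitz.*

Fix $\kappa\in(0,1]$. We seek the smallest $\Delta_n$ such that, in every task with $s$ factors and with probability at least $1-\delta$,
$$R(w)\le(1+\kappa)\hat R(w)+\mathcal O\left(\Delta_n+\frac{M\log(2/\delta)}n\right)\quad\text{for all }w\in\mathcal W.\tag{1}$$
This is the form of Theorem 3 of [11], since $(1+\kappa)\hat R+\Delta\le\max\{(1+2\kappa)\hat R,\ \hat R+2\Delta\}$.

**Theorem 3** *Let Assumption 2 hold.*

*1) For every pair $(\mathcal W,\mathcal Z)$, inequality (1) holds with a constant depending only on $\kappa$ and*
$$\Delta_n=\int_0^M\min\left\{1,\frac{\log\mathcal P(t/(\mu s))}n\right\}dt.$$

*2) If $\log\mathcal P(\epsilon)\le\gamma\epsilon^{-\alpha}$ for all $\epsilon>0$, then (1) holds with a constant depending on $\kappa,\alpha,\gamma$ and*
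$$\Delta_n=\begin{cases}M^{1-\alpha}(\mu s)^\alpha/n,&\alpha<1,\\ \mu s\sqrt{\log n}/n,&\alpha=1\text{ and }X\text{ is a Hilbert space},\\ \mu s\,n^{-1/\alpha},&\alpha>1.\end{cases}\tag{2}$$

*3) The rates (2) are optimal for every pair that satisfies Assumption 1 and has $\log\mathcal P(\epsilon)\asymp\epsilon^{-\alpha}$ as $\epsilon\to0$. Precisely, there is $c>0$, depending only on the pair, with the following property. Let $\ell(u)=\min\{M,(M-\mu u)_+\}$ with $M/\mu\le c$, and fix a connected factor graph with $s$ factors. For all large $n$, there is a task on this graph in which, with probability at least $1/2$, some $w$ has $\hat R(w)=0$ and $R(w)\ge c\Delta_n$.*

**Remark 4 [Sketch of Theorem 3.]** Under the same hypotheses, [11] obtains $n^{-2/(2+\alpha)}$ for $\alpha<2$. A cover at a single scale, as in the bracketing bounds of [15], gives $n^{-1/(1+\alpha)}$. Theorem 3 is polynomially faster than both throughout their ranges. Under the logarithmic condition, part 1 gives
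$$\Delta_n=\mathcal O\big(DM(1+\log_+^\alpha(\gamma\mu s/M))/n\big),$$
which removes the factor $\log^\alpha n$ of [11]. One case is left open. For $\alpha=1$ and $1<p<\infty$, $p\ne2$, our proofs only place the rate between $1/n$ and $(\log n)/n$.

**Application 2.** Let $X=\ell_2$ and $\mathcal Z=\{z:\sum_jj^{2/\alpha}z_j^2\le1\}$, a model of kernel features with polynomial decay. It is classical that $\log\mathcal P(\epsilon)\asymp\epsilon^{-\alpha}$, so (2) is the exact rate for every $\alpha>0$. At $\alpha=1$ it replaces $n^{-2/3}$ by $\sqrt{\log n}/n$.

## 4 Conclusion

In a label-free uniform bound, the logarithm of the number of labels is replaced by the logarithm of the number of labels that the class can tell apart by a margin. For $1<p<\infty$, this quantity is equivalent to the metric entropy of the factor class, up to an additive logarithm. The equivalence makes the capacity condition necessary and yields optimal rates. It remains to find the exact answer when a task with few factors must use a given nonconvex feature set.

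## References

[1] N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[2] S. Artstein, V. Milman, S. Szarek. Duality of metric entropy. *Annals of Mathematics* 159, 2004.

[3] S. Artstein, V. Milman, S. Szarek, N. Tomczak-Jaegermann. On convexified packing and entropy duality. *Geometric and Functional Analysis* 14, 2004.

[4] K. Bello, A. Ghoshal, J. Honorio. Minimax bounds for structured prediction. arXiv:1906.00449, 2019.

[5] J. Bourgain, A. Pajor, S. Szarek, N. Tomczak-Jaegermann. On the duality problem for entropy numbers of operators. *Lecture Notes in Mathematics* 1376, 1989.

[6] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

[7] C. Cortes, V. Kuznetsov, M. Mohri, S. Yang. Structured prediction theory based on factor graph complexity. *NeurIPS*, 2016.

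[8] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR* 16, 2015.

[9] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[10] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

[11] S. Li, Y. Liu. Towards sharper generalization bounds for structured prediction. *NeurIPS*, 2021.

[12] W. Mustafa, Y. Lei, A. Ledent, M. Kloft. Fine-grained generalization analysis of structured output prediction. *IJCAI*, 2021.

[13] OpenAI. Counterexamples to the duality conjecture for metric entropy. Preprint, github.com/openai/math, 2026.

[14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[15] N. Zhivotovskiy. Optimal learning via local entropies and sample compression. *COLT*, 2017.

# Supplementary Material

## A Proof of Theorem 1

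### A.1 Upper bound

Write the last term of the bound as $U/n$. We may assume that $\mathcal D=\mathcal D(\kappa\rho/(48s))$ is finite, and we take $C$ large enough that $U\ge32/\kappa^2$.

**Symmetrization.** Suppose that $w$ violates the bound, and let $F$ be its number of training margins below $\theta+\rho$. Then $\pi:=nP(\rho_w\le\theta)>(1+\kappa)F+U$. Let $g$ count the margins at most $\theta$ in an independent ghost sample of size $n$. By Chebyshev's inequality, $g\ge(1-\kappa/4)\pi$ with probability at least $1/2$. In that case
$$g\ge3U/4,\qquad F\le(1-\kappa/3)g.\tag{3}$$
It suffices to show that the probability that some $w$ satisfies (3) is at most $\delta/2$.

Condition on the $n$ pairs formed by the two samples. A uniform $\sigma\in\{\pm1\}^n$ selects one position from each pair, giving the training set $S_\sigma$. Let $\mathcal B$ be the set of $\sigma$ for which some $w_\sigma$ satisfies (3) with a given value of $g$ and has exactly $k$ margins at most $\theta$ among all $2n$ positions. Necessarily $g\le k\le2g$. Suppose that $\beta=2^{-n}|\mathcal B|>0$. For $\sigma\in\mathcal B$ define
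$$T_\sigma=\{i:\rho_{w_\sigma}(i)\le\theta\},\qquad E_\sigma=T_\sigma\setminus S_\sigma,\qquad F_\sigma=\{i\in S_\sigma:\rho_{w_\sigma}(i)<\theta+\rho\}.$$
Thus $|T_\sigma|=k$, $|E_\sigma|=g$ and $|F_\sigma|\le(1-\kappa/3)g$.

**Many witnesses disagree.** Put $V(\sigma,\tau)=(E_\tau\cap S_\sigma)\setminus F_\sigma$. Since $E_\tau$ avoids $S_\tau$,
$$|V(\sigma,\tau)|\ge|E_\tau\cap S_\sigma|-|F_\sigma\setminus S_\tau|.$$
For fixed $\tau\in\mathcal B$ and uniform $\sigma\in\{\pm1\}^n$, the first term is $\mathrm{Bin}(g,1/2)$. For fixed $\sigma\in\mathcal B$ and uniform $\tau$, the second is $\mathrm{Bin}(|F_\sigma|,1/2)$. Their means differ by at least $\kappa g/6$. By Hoeffding's inequality, each deviates by $\kappa g/24$ in the unfavorable direction with probability at most $e^{-\kappa^2g/288}$. Conditioning the random index on $\mathcal B$ multiplies this bound by at most $1/\beta$.

Say that $\sigma$ and $\tau$ *conflict* if $|V(\sigma,\tau)|$ or $|V(\tau,\sigma)|$ is below $\kappa g/12$. Every element conflicts with itself. The fraction $q$ of conflicting ordered pairs in $\mathcal B^2$ is at most $4e^{-\kappa^2g/288}/\beta$. Without its loops, the conflict graph has average degree $q|\mathcal B|-1$. By Turán's theorem it has an independent set $\mathcal I$ of size at least $1/q$.

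**The witnesses form a system.** For $i\in T_\sigma$, let $y_i^\sigma\ne y_i$ be a best competitor under $w_\sigma$. Define
$$z_\sigma=\frac1{2sk}\sum_{i\in T_\sigma}\big(\Psi(x_i,y_i^\sigma)-\Psi(x_i,y_i)\big)\in\mathcal Z.$$
For every $w$ we have $2sk\langle w,z_\sigma\rangle\le-\sum_{i\in T_\sigma}\rho_w(i)$, with equality at $w=w_\sigma$. For distinct $\sigma,\tau\in\mathcal I$, therefore,
$$2sk\langle w_\sigma,z_\sigma-z_\tau\rangle\ge\sum_{i\in T_\tau\setminus T_\sigma}\rho_{w_\sigma}(i)-\sum_{i\in T_\sigma\setminus T_\tau}\rho_{w_\sigma}(i)\ge\rho\,|V(\sigma,\tau)|.$$
For the last step, note that the two sums have equally many terms. Those of the second are at most $\theta$. Those of the first exceed $\theta$, and are at least $\theta+\rho$ on $V(\sigma,\tau)$.

As $k\le2g$, the pairs $(w_\sigma,z_\sigma)_{\sigma\in\mathcal I}$ form a $\kappa\rho/(48s)$-system. Hence $1/q\le\mathcal D$, which gives $\beta\le4\mathcal De^{-\kappa^2g/288}$. Summing over $g\ge3U/4$ and $g\le k\le2g$ bounds the probability of (3) by $C'\kappa^{-4}\mathcal De^{-\kappa^2U/768}$, with $C'$ absolute. This is at most $\delta/2$ when $C$ is large. □

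### A.2 Lower bound

**A common threshold.** Choose $w_0\in\mathcal W$ and $z_0\in\mathcal Z$ with $\langle w_0,z_0\rangle=b/2$. Take an $\epsilon$-system of size at least $2^k(89b/\epsilon)^3$, and note that $\epsilon\le b$. The three numbers $\langle w_i,z_i\rangle$, $\langle w_0,z_i\rangle$ and $\langle w_i,z_0\rangle$ lie in $[-b,b]$. By the pigeonhole principle, we can keep $2^k$ pairs on which each of them varies by at most $\epsilon/44$. Set
$$w_i'=(w_i+4w_0)/5,\qquad u_j=(z_j-\zeta z_0)/7,$$
so that
$$35\langle w_i',u_j\rangle=\langle w_i,z_j\rangle+4\langle w_0,z_j\rangle-\zeta\big(\langle w_i,z_0\rangle+2b\big).$$
Choose $\zeta$ to make this equal to $\epsilon/2-35\theta/s$ at one retained index $i=j$. The coefficient of $\zeta$ has absolute value at least $b$, so $|\zeta|\le6$ and $u_j\in\mathcal Z$. For all retained $i,j$, the expression is within $(1+4+6)\epsilon/44=\epsilon/4$ of
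$$\epsilon/2-35\theta/s-\langle w_i,z_i-z_j\rangle.$$
Consequently
$$s\langle w_i',u_i\rangle\ge-\theta+\rho,\qquad s\langle w_i',u_j\rangle\le-\theta-\rho\quad(j\ne i),\qquad\langle w_i',z_0\rangle\ge b/5\ge\theta+\rho.\tag{4}$$

**The task.** Index the retained pairs by the subsets $J\subset[k]$. The labels of each variable are these subsets and one more symbol $*$. The inputs $x_1,\dots,x_k$ have mass $1/(4n)$ each, and $x_0$ has the remaining mass. The true output is always constant equal to $*$. Define
$$\Psi_h(x_t,y_h)=\begin{cases}0,&y_h\equiv*,\\u_J,&y_h\equiv J\text{ and }t\in J,\\-z_0,&\text{otherwise.}\end{cases}$$

Consider the weight $w_J'$. If $t\notin J$, all factor scores at $x_t$ are nonpositive by (4). Since the graph is connected, a wrong output either uses the feature $-z_0$ or is constant equal to some $J'\ni t$. In both cases its score is at most $-\theta-\rho$, so the margin is at least $\theta+\rho$. If $t\in J$, the constant output $J$ scores at least $-\theta+\rho$, so the margin is at most $\theta-\rho$. For $\theta=0$ this output is the unique maximizer, because $u_J$ is the only feature with a positive score.

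Let $J$ be the set of $t\in[k]$ for which $x_t$ is absent from the sample. The expected size of $[k]\setminus J$ is at most $k/4$. By Markov's inequality, $|J|\ge k/2$ with probability at least $1/2$, and then $w_J'$ has the stated properties. □

**Remark 5 [Sketch of proof techniques.]** The upper bound builds no cover. It averages the competitors of each overfitting weight into one label, which that weight then prefers by a margin. In the lower bound, indexing labels by subsets and selecting the unseen inputs follows [8, 10]. The pigeonhole step on diagonal scores appears in [3].

## B Proof of Theorem 2

### B.1 Arbitrary norms

In an $\epsilon$-system, $\langle w_i-w_j,z_i-z_j\rangle\ge2\epsilon$ for $i\neq j$. Thus $\|w_i-w_j\|_{\mathcal Z}\ge\epsilon$, and $\mathcal D(\epsilon)\le\mathcal P(\epsilon/2)$.

Now let $\mathcal P(\epsilon)=\infty$ and $\eta=\epsilon/12$. Given $z_1,\dots,z_{i-1}$, a large $\epsilon$-separated set has two members whose scores on these features differ by at most $2\eta$. Let $w_i$ be half their difference, and choose $z_i$ with $\langle w_i,z_i\rangle>\epsilon/2$. Then $|\langle w_i,z_j\rangle|\le\eta$ for $j<i$. By a diagonal argument, pass to a subsequence on which $|\langle w_i,z_j-z_{j'}\rangle|\le2\eta$ whenever $j,j'>i$. The pairs $(w_{2i},(z_{2i}-z_{2i-1})/2)$ have diagonal scores at least $\epsilon/4-\eta/2$ and off-diagonal scores at most $\eta$. They form an infinite $\epsilon/8$-system. □

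### B.2 Two lemmas

The first lemma turns the entropy in one range of scales into a system.

**Lemma 1** *Let Assumption 1 hold, let $a>0$ and $0<\tau\le1/2$, and suppose that $\mathcal D(a\tau^r)<\infty$. There is an $a\tau^r$-system with $\|z_i\|_*\le a$ whose size $m\ge1$ satisfies*
$$\mathcal P(4a)\le(2m/\tau)\,\mathcal P(a/\tau).$$

*Proof.* Call $(v,u)$ admissible if $\|v\|=\|u\|_*=\langle v,u\rangle=1$ and $au\in\mathcal Z$. Take a maximal family of admissible pairs with $\|v_i-v_j\|>\tau$ for $i\ne j$. Assumption 1 gives
$$\langle v_i,u_j\rangle\le\|v_i+v_j\|-1\le1-\tau^r.$$
So $(v_i,au_i)$ is an $a\tau^r$-system, and it is finite. If the family is empty, use the system $(0,0)$ of size one.

Let $K=\{x\in X:\|x\|_{\mathcal Z}\le a\}$ and $w\in\mathcal W\setminus K$. By uniform convexity, $w$ has a nearest point $x\in K$. Write $w-x=\vartheta v$ with $\|v\|=1$ and $0<\vartheta\le1$. The Hahn–Banach theorem gives a unit functional $u$ with
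$$\sup_{x'\in K}\langle x',u\rangle\le\langle w,u\rangle-\vartheta\le1.$$
Taking $x'=x$ shows that $\langle v,u\rangle=1$. The bipolar theorem shows that $au\in\mathcal Z$. Hence $(v,u)$ is admissible, and $\|v-v_i\|\le\tau$ for some $i$.

Rounding $\vartheta$ down to a multiple of $\tau$, we obtain
$$\mathcal W\subset T+2\tau\mathcal W+K,\qquad|T|\le1+m/\tau\le2m/\tau.$$
Suppose that two points at $\|\cdot\|_{\mathcal Z}$-distance above $4a$ use the same element of $T$. Their components in $\mathcal W$ are then at distance above $a/\tau$. This proves the inequality. □

The second lemma moves the weights of a system close together. Its cost is a ratio of packing numbers, which can be much smaller than a single packing number.

**Lemma 2** *Consider a $g$-system of size $m$ with $\|z_i\|_*\le a$, where $\eta:=g/(4a)\le1$. Let $\mathcal P(\xi)<\infty$. There are $c\in\mathcal W$ and a $g/4$-system, using some of the same features, whose weights lie within $\|\cdot\|_{\mathcal Z}$-distance $\xi$ of $c$ and whose size is at least $m\,\mathcal P(4\xi/\eta)/\mathcal P(\xi)$.*

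*Proof.* Let $V\subset\mathcal W$ attain $\mathcal P(4\xi/\eta)$. Consider the $m|V|$ indexed points $(w_i+\eta v)/2\in\mathcal W$ with $v\in V$. Since $\mathcal P(\xi)$ balls of radius $\xi$ cover $\mathcal W$, one of them contains at least $m|V|/\mathcal P(\xi)$ of these points. Points with the same $i$ are more than $2\xi$ apart, so those in the ball have distinct indices $i$. Finally, for $j\ne i$,
$$\langle(w_i+\eta v)/2,\ z_i-z_j\rangle\ge(g-2\eta a)/2=g/4.\qquad\square$$

### B.3 Combining the scales

Assume that $\mathcal D(\epsilon)<\infty$. By B.1, the nonincreasing function $\phi(t)=\log_2\mathcal P(2^t\epsilon)$ is finite for $t\ge3$. It vanishes for $t\ge t_*:=\log_2(2b/\epsilon)$.

Put $A=r+3$ and $t_l=4(1+\frac1{2A})^l$ for $l\ge0$. For an integer $Q$, let $L$ be the least integer with $(1+\frac1{2A})^L\ge2(Q+1)A$. Since $L$ grows logarithmically in $Q$, we can fix $Q=Q(r)$ so that $L\le Q/2$. Then
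$$At_{l+1}+2\le(A+1)t_l,\qquad t_{l+L}\ge2(Q+1)At_l.\tag{5}$$
We will bound $\phi(4A+2)$, and may assume that $t_*\ge4$.

**One level.** For $t=t_l\le t_*$, apply Lemma 1 with $\tau=2^{-t}$ and $a=2^{At}\epsilon$. It gives a $2^{3t}\epsilon$-system whose size has binary logarithm at least
$$\phi(At+2)-\phi((A+1)t)-t-1.$$
Next apply Lemma 2 with $\xi=2^{iAt}\epsilon$. Here $4/\eta=2^{rt+4}\le2^{At}$, so the logarithm drops by at most $\phi(iAt)-\phi((i+1)At)$. For some $i\in\{2,\dots,Q+1\}$, this drop is at most $[\phi(2At)-\phi((Q+2)At)]/Q$.

We obtain a center $c^l$ and a $2^{3t_l-2}\epsilon$-system $(w_j^l,z_j^l)_{j\le m_l}$ with
$$\|w_j^l-c^l\|_{\mathcal Z}\le2^{(Q+1)At_l}\epsilon,\qquad\|z_j^l\|_*\le2^{At_l}\epsilon.\tag{6}$$
By (5), its size satisfies
$$\log_2m_l\ge\phi(At_l+2)-\phi(At_{l+1}+2)-\frac{\phi(2At_l)-\phi(2At_{l+L})}Q-t_l-1.$$
Sum this over the levels with $t_l\le t_*$. The first differences telescope to $\phi(4A+2)$. The fractions sum to at most $(L/Q)\phi(8A)\le\frac12\phi(4A+2)$. Therefore
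$$\sum_l\log_2m_l\ge\tfrac12\phi(4A+2)-2(2A+1)t_*.\tag{7}$$

**The product.** Let $I$ be a residue class of these levels modulo $L$ that carries at least $1/L$ of the left side of (7). Put $\lambda_l=2^{-t_l}$. By (5), $\sum_{l\in I}\lambda_l\le1/8$ and $\sum_{l\in I}\sqrt{\lambda_l}\le1/2$. For $\mathbf i=(i_l)_{l\in I}$ define
$$w_{\mathbf i}=\sum_{l\in I}\lambda_lw_{i_l}^l\in\mathcal W,\qquad z_{\mathbf i}=\sum_{l\in I}\lambda_lz_{i_l}^l\in\mathcal Z.$$
For $l<l'$ in $I$, (5) and (6) bound both $|\langle w_i^l-c^l,z_j^{l'}\rangle|$ and $|\langle w_i^{l'},z_j^l\rangle|$ by $\epsilon/\sqrt{\lambda_{l'}}$. Hence
$$\Big|\langle w_{\mathbf i},z_{\mathbf j}\rangle-\sum_{l\in I}\lambda_l^2\langle w_{i_l}^l,z_{j_l}^l\rangle-\beta(\mathbf j)\Big|\le2\epsilon\sum_{l<l'}\lambda_l\sqrt{\lambda_{l'}}\le\frac\epsilon8,$$
where $\beta(\mathbf j)=\sum_{l<l'}\lambda_l\lambda_{l'}\langle c^l,z_{j_{l'}}^{l'}\rangle\in[-b,b]$ does not depend on $\mathbf i$.

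If $\mathbf i\ne\mathbf j$, each level where they differ contributes a gap of at least $\lambda_l^22^{3t_l-2}\epsilon\ge4\epsilon$, and the other levels contribute zero. Thus
$$\langle w_{\mathbf i},z_{\mathbf i}-z_{\mathbf j}\rangle\ge4\epsilon-\epsilon/4+\beta(\mathbf i)-\beta(\mathbf j).$$
At least a fraction $2^{-t_*}$ of the indices have $\beta$ in a common interval of length $2\epsilon$. These indices form an $\epsilon$-system, so $\sum_{l\in I}\log_2m_l\le\log_2\mathcal D(\epsilon)+t_*$. Together with (7), this gives
$$\log_2\mathcal P(2^{4A+2}\epsilon)\le2L\log_2\mathcal D(\epsilon)+(2L+8A+4)t_*.\qquad\square$$

**Remark 6 [Sketch of proof techniques.]** The use of uniform convexity in entropy duality goes back to [5], and telescoping over sparse scales to [2, 3]. The added difficulty here is that each label must beat all others, so interactions between scales must be controlled in both directions. The small norms in Lemma 1 control one direction, and Lemma 2 controls the other.

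## C Proof of Theorem 3

### C.1 Upper bounds

Write $\ell_w=\ell(\rho_w)$, and note that $|\ell_w-\ell_{w'}|\le2\mu s\|w-w'\|_{\mathcal Z}$. Put
$$\omega=(1+\kappa)^{1/4},\qquad t_j=M\omega^{-j},\qquad e_j=\frac{t_{j+1}-t_{j+2}}{2\mu s}=\frac{c_\kappa t_{j-1}}{\mu s},$$
where $c_\kappa\le1$ depends only on $\kappa$. For each $j\ge1$ with $\mathcal P(e_j)<\infty$, fix an $e_j$-net of $\mathcal W$ of that size. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$, every point $w'$ of every $j$-th net satisfies
$$P(\ell_{w'}>t_{j+1})\le\omega P_n(\ell_{w'}>t_{j+1})+C_\kappa\frac{\log\mathcal P(e_j)+j+\log(1/\delta)}n.$$
If $w'$ is within $e_j$ of $w$, then $\ell_w>t_j$ implies $\ell_{w'}>t_{j+1}$, which implies $\ell_w>t_{j+2}$. Since probabilities are at most one, for all $w$ and $j$,
$$P(\ell_w>t_j)\le\omega P_n(\ell_w>t_{j+2})+C_\kappa\min\Big\{1,\frac{\log\mathcal P(e_j)}n\Big\}+C_\kappa\frac{j+\log(1/\delta)}n.\tag{8}$$

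Multiply (8) by $t_{j-1}-t_j=\omega^3(t_{j+2}-t_{j+3})$ and sum over $j\ge1$. The left side is at least $R(w)$. The first term on the right contributes at most $\omega^4\hat R(w)=(1+\kappa)\hat R(w)$, and the last contributes $\mathcal O(M\log(2/\delta)/n)$. The middle term contributes at most
$$C_\kappa\int_0^M\min\{1,\ \log\mathcal P(c_\kappa t/(\mu s))/n\}\,dt.$$
A change of variables proves part 1. Integration gives part 2 for $\alpha\ne1$.

For $\alpha=1$ we use Talagrand's ellipsoid theorem for 2-convex bodies [14, Section 4.1], in the following form. *If $\mathcal W$ is a Hilbert ball and $\log\mathcal P(\epsilon)\le\gamma/\epsilon$ for all $\epsilon$, there are sets $T_i\subset\mathcal W$ with $|T_i|\le2^{2^i}$ such that $\sum_{i\ge0}(2^id_i(w))^2\le C\gamma^2$ for all $w\in\mathcal W$. Here $d_i(w)$ is the $\|\cdot\|_{\mathcal Z}$-distance from $w$ to $T_i$.*

Take the union bound over all thresholds $t_{j+1}$ and all points of all the $T_i$. Then (8) holds with $\log\mathcal P(e_j)$ replaced by $2^{i(w,e_j)}$, where $i(w,e)$ is the least $i$ with $d_i(w)\le e$. For $I=\lceil\log_2n\rceil$,
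$$\min\{n,2^{i(w,e)}\}\le1+\sum_{i<I}2^i\,\mathbf 1[e<d_i(w)].$$
The middle term now contributes $\mathcal O\big((M+\mu s\sum_{i<I}2^id_i(w))/n\big)$. By the Cauchy–Schwarz inequality, the sum is $\mathcal O(\gamma\sqrt{\log n})$. □

### C.2 Lower bounds for $\alpha\ne1$

By Theorem 2, there is $c_1>0$ such that, for all small $\epsilon$,
$$\log_2\mathcal D(\epsilon)-3\log_2(89b/\epsilon)\ge c_1\epsilon^{-\alpha}\ge1.$$
Apply part 2 of Theorem 1 with $\theta=M/\mu$ and $\rho=t/\mu$, where $0<t\le M$. Its hypotheses hold, and $\epsilon=140t/(\mu s)$ is small, when $M/\mu$ is small enough. With probability at least $1/2$, some $w$ has
$$\hat R(w)=0,\qquad R(w)\ge\frac t{8n}\min\{n,\lfloor c_1\epsilon^{-\alpha}\rfloor\}.$$
For $\alpha<1$, take $t=M$. For $\alpha>1$, choose $t$ so that $c_1\epsilon^{-\alpha}=n$, which satisfies $t\le M$ for large $n$. Both choices give (2). □

### C.3 Lower bound for $\alpha=1$ in a Hilbert space

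Here one weight overfits at about $\log n$ scales at once. Identify $X^*$ with $X$. Choose $z_0\in\mathcal Z$ of norm $b/2$, and put $e=z_0/\|z_0\|$, $\mathcal W'=\mathcal W\cap e^\perp$ and $\mathcal Z'=\mathcal Z\cap e^\perp$. The projection of $\mathcal Z$ onto $e^\perp$ lies in $3\mathcal Z'$, so
$$\|w\|_{\mathcal Z}\le3\|w-\langle w,e\rangle e\|_{\mathcal Z'}+b|\langle w,e\rangle|.$$
The coordinate along $e$ has only logarithmic entropy. Hence $(\mathcal W',\mathcal Z')$ also has entropy of order $1/\epsilon$.

**One scale.** Apply Lemma 1 to this pair with a small constant $\tau$, and divide the features by $a$. For all small $a$, we get at least $e^{c_2/a}$ vectors in $\mathcal W'\cap a^{-1}\mathcal Z'$ at pairwise Euclidean distance at least $\tau^r$. For any sufficiently large constant $B$, at least $e^{c_2/(2a)}$ of them lie in one $\|\cdot\|_{\mathcal Z'}$-ball of radius $Ba$.

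Subtract one of these vectors from all of them, and divide by two. Then keep a constant fraction whose squared norms differ by at most $\tau^{2r}/32$. By polarization, we obtain vectors $v_J\in\mathcal W'\cap a^{-1}\mathcal Z'$, indexed by $J\subset[k]$ with $k=\lfloor c_3/a\rfloor$, and a number $\nu\in[-1,1]$ such that
$$\|v_J\|_{\mathcal Z'}\le Ba,\qquad\langle v_J,v_J\rangle\ge\nu+2g,\qquad\langle v_J,v_{J'}\rangle\le\nu-2g\quad(J\ne J').$$
The constant $g\in(0,1]$ depends only on $\tau$ and $r$.

**All scales.** Do this for $a_l=B^{-2l}$ and $l_0\le l<l_0+m$, obtaining $v_J^l$, $k_l$ and $\nu_l$. Here $l_0$ is a large constant and $m$ is maximal subject to $\sum_lk_l\le n$, so $m\asymp\log n$. For $l<l'$,
$$|\langle v_J^l,v_{J'}^{l'}\rangle|\le\|v_{J'}^{l'}\|_{\mathcal Z'}/a_l\le B^{1-2(l'-l)}.$$
Fix $B$ so large that, for each $l$, these bounds sum to at most $g$ over all other levels. With $\theta=M/\mu$ and $\mathbf J=(J_l)$, define
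$$w_{\mathbf J}=\frac e2+\frac1{2\sqrt m}\sum_lv_{J_l}^l,\qquad u_J^l=\frac{a_l}2\Big(v_J^l-\frac{\nu_l}{\sqrt m}e\Big)-\frac{2\theta}se.$$
Then $\|w_{\mathbf J}\|^2\le3/4$. Also $u_J^l\in\mathcal Z$, provided that $a_l\le b/4$ and $\theta\le b/16$. Putting $\rho_l=gsa_l/(4\sqrt m)$, we have
$$s\langle w_{\mathbf J},u_{J_l}^l\rangle\ge-\theta+\rho_l,\qquad s\langle w_{\mathbf J},u_J^l\rangle\le-\theta\quad(J\ne J_l),\qquad\langle w_{\mathbf J},z_0\rangle=b/4\ge\theta.$$

For each level, use the construction of A.2 with $k_l$ new inputs of mass $1/(4n)$ and the features $u_J^l$. Give the remaining mass to $x_0$. Let $J_l$ be the set of unseen inputs of level $l$. Then $w_{\mathbf J}$ has margin at least $\theta$ on the sample, so $\hat R(w_{\mathbf J})=0$. On an unseen input of level $l$, its loss is at least $\min\{M,\mu\rho_l\}$, which equals $\mu\rho_l$ for large $n$.

Each input other than $x_0$ is seen with probability at most $1/4$. Apply Markov's inequality to $\sum_l\rho_l(k_l-|J_l|)$. With probability at least $1/2$,
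$$R(w_{\mathbf J})\ge\frac\mu{8n}\sum_l\rho_lk_l\asymp\frac{\mu s\sqrt m}n\asymp\frac{\mu s\sqrt{\log n}}n.\qquad\square$$
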